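# Deterministic Distributed Maximal Independent Sets of Hypergraphs of Unbounded Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of nodes of a hypergraph is *independent* if it contains no hyperedge. This paper gives a deterministic algorithm that computes a maximal independent set (MIS) of any $n$-node hypergraph of maximum degree $\Delta$ in $O(\Delta^2+\log^* n)$ rounds, whatever the rank $r$. It works in the CONGEST model in which nodes broadcast on their hyperedges. Earlier algorithms with an additive $\log^* n$ term either lost a factor of at least $\log r$ or were exponential in $\Delta$. A second algorithm takes $O(\Delta\log^3\Delta\cdot(\sqrt\Delta+\log^* r)+\log^* n)$ rounds. For $r=O(\sqrt\Delta)$ we obtain the optimal runtime $O(\Delta+\log^* n)$.

The algorithms are based on unique-maximum colorings. We compute such a coloring with $O(\Delta^3)$ colors in $O(\Delta+\log^* n)$ rounds. For unrestricted rank, we prove that no deterministic algorithm with $\mathrm{poly}(\Delta)$ colors runs in $o(\Delta)+O(\log^* n)$ rounds. The same proof shows that the $O(\mathcal D+\log^* n)$ runtime of Kuhn, Maus and Weidner for ruling sets of graphs of diversity $\mathcal D$ is optimal among deterministic algorithms, even if the domination may be any polynomial in $\mathcal D$.

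## 1 Introduction, Motivation & Related Work

We study how fast symmetry can be broken when every node takes part in few constraints, but one constraint may involve arbitrarily many nodes.

**The Model.** The network is a hypergraph $H=(V,E)$ on $n$ nodes with unique $O(\log n)$-bit IDs. Every node lies in at most $\Delta$ hyperedges, where $2\le\Delta\le\mathrm{poly}(n)$, and every hyperedge has at most $r$ nodes. A node initially knows these parameters, its hyperedges and the IDs of their members.

We use the communication model for hypergraphs described in [KMW18]. In each synchronous round, a node sends one message on each of its hyperedges, and all members of that hyperedge receive it. Messages have $O(\log n)$ bits in CONGEST and are unbounded in LOCAL. When we say that a hyperedge makes a choice, its members all compute that choice from the messages sent on it, breaking ties by ID.

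**Independent Sets and Unique-Maximum Colorings.** A set $I\subseteq V$ is *independent* if every hyperedge has a node outside $I$. An *MIS* is an inclusion-maximal independent set. More generally, each hyperedge $e$ may have a *demand* $c_e\le|e|$, and independence then means $|e\setminus I|\ge c_e$ for all $e$.

A coloring with ordered colors is a *unique-maximum coloring* if the largest color of every hyperedge occurs only once in it. In graphs, these are exactly the proper colorings.

The *underlying graph* of $H$ has a clique for each hyperedge. No node lies in more than $\Delta$ of these cliques, so they form a clique cover of *diversity* at most $\Delta$. A *$\beta$-ruling set* of a graph is an independent set that has a member within distance $\beta$ of every node.

**The Relevance of Hypergraph MIS.** The complement of an MIS is a minimal hitting set. The problem therefore captures minimal set covers and several kinds of minimal dominating sets [KNPR14]. For set cover, $\Delta$ is the size of the sets and $r$ is the number of sets that contain an element.

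Kuhn, Maus and Weidner [KMW18] showed that bounded diversity alone suffices for a weak form of symmetry breaking. They compute $(\mathcal D+4)$-ruling sets in $O(\mathcal D+\log^* n)$ rounds for diversity $\mathcal D$, however large the cliques are. For maximal matchings, a dependence on the clique size cannot be avoided [BBH+19, BBKO23]. Hypergraph MIS is the covering counterpart of maximal matching, and it shows how far the rank can be ignored when exact maximality is required.

**Previous Work on Distributed Hypergraph MIS.** In graphs, an MIS can be computed in $O(\Delta+\log^* n)$ rounds [BEK14]. Neither $o(\Delta)+O(\log^* n)$ nor $f(\Delta)+o(\log^* n)$ rounds suffice [BBH+19, Lin92].

Kutten et al. [KNPR14] began the distributed study of the hypergraph problem, and Kuhn and Zheng [KZ18] considered demands. In LOCAL, network decomposition solves both versions in $\tilde O(\log^2 n)$ rounds [GG24]. Coloring the underlying graph solves them in $O(\Delta r+\log^* n)$ rounds.

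The closest work is by Balliu, Brandt, Kuhn and Olivetti [BBKO23]. They give two LOCAL algorithms, with runtimes
$$O(\Delta^2\log r+\Delta\log r\log^* r+\log^* n)\qquad\text{and}\qquad 2^{O(\Delta\log\Delta)}\log^* r+O(\log^* n).$$
They ask whether $O(\Delta+\log^* n)$ rounds suffice for every rank, and they propose unique-maximum colorings as a route. Adamson, Rosenbaum and Spirakis [ARS24] extend the first algorithm to sets with at most $k$ nodes per hyperedge, at the cost of a factor $r-k$ in its first term.

**Contributions.** Our first result removes the rank from the runtime entirely. It also improves exponentially on the dependence on $\Delta$ in the second bound above.

**Theorem 1.1.** *There is a deterministic CONGEST algorithm that computes an MIS of a hypergraph of any rank in $O(\Delta^2+\log^* n)$ rounds. With demands of at most $c\geq 1$, it takes $O(c\Delta^2+\log^* n)$ rounds.*

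The idea comes from the proposal technique of [KMW18], in which cliques repeatedly propose nodes but never propose the same node twice. That paper uses only the nodes that survive until the end. We record how long each node survives, and show that in *every* hyperedge only a few nodes survive the longest. Symmetry has to be broken only among these nodes.

The quadratic dependence on $\Delta$ can be reduced further.

**Theorem 1.2.** *There is a deterministic CONGEST algorithm that computes a hypergraph MIS in $O(\Delta\log^3\Delta\cdot(\sqrt\Delta+\log^* r)+\log^* n)$ rounds.*

Here each hyperedge is represented by a changing team of at most three nodes. The main tool is a deterministic online procedure that makes the members of every team behave, on average over time, as if they chose random colors.

For moderate rank we answer the question of [BBKO23]. The bounds above give this runtime only for constant $r$.

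**Theorem 1.3.** *There is a deterministic CONGEST algorithm that computes a hypergraph MIS in $O(\Delta+(\Delta r)^{2/3}+\log^* n)$ rounds. For $2\le r=O(\sqrt\Delta)$, this is the optimal $O(\Delta+\log^* n)$.*

We do not settle that question for arbitrary rank. For unique-maximum colorings with a polynomial number of colors, we do reach the optimal runtime for arbitrary rank.

**Theorem 1.4.** *There is a deterministic CONGEST algorithm that computes a unique-maximum coloring with $O(\Delta^3)$ colors in $O(\Delta+\log^* n)$ rounds, for any rank.*

**Theorem 1.5.** *For all integers $\Delta,Q\ge2$ there is an $n\le2^{\mathrm{poly}(\Delta+Q)}$ such that the following holds for deterministic LOCAL algorithms.*

*(a) A unique-maximum coloring with $Q$ colors requires at least $\Delta-1$ rounds on $n$-node hypergraphs of degree at most $\Delta$ and unrestricted rank.*

*(b) A $(Q-1)$-ruling set requires at least $\Delta-2$ rounds on $n$-node graphs with a given clique cover of diversity at most $\Delta$.*

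For $Q\le\mathrm{poly}(\Delta)$, these instances have $\log^* n=O(\log^*\Delta)$. Hence neither problem can be solved in $o(\Delta)+O(\log^* n)$ rounds, and the $\log^* n$ term is necessary by [Lin92]. In particular, the runtime of [KMW18, Theorem 1.5] is optimal. The known ruling set lower bounds on trees [BBKO22] do not show this, because they require the domination to be at most logarithmic in the degree.

**Outline.** Section 2 develops the proposal technique and proves Theorems 1.1, 1.3 and 1.4. Section 3 proves Theorem 1.2. Section 4 contains the lower bounds and can be read on its own.

## 2 Maximal Independent Sets of Hypergraphs of Arbitrary Rank

To handle demands, we use a stronger form of unique-maximum coloring.

**Definition 2.1 ($c$-Unique-Maximum Coloring).** A coloring is *$c$-unique-maximum* if, whenever two nodes of a hyperedge $e$ have the same color, at least $c$ nodes of $e$ have a larger color.

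For $c=1$, this is a unique-maximum coloring. The connection to MIS in that case is from [BBKO23].

**Lemma 2.2.** *Given a $c$-unique-maximum coloring with $Q$ colors, an MIS with demands at most $c$ can be computed in $O(Q)$ rounds.*

**Algorithm:** Start with $I=\emptyset$ and process the colors in increasing order. A node $v$ of the current color joins $I$ if every hyperedge $e\ni v$ has at least $c_e$ nodes outside $I\cup\{v\}$.

*Proof.* *Independence.* If only one node of $e$ has the current color, its test preserves the demand of $e$. If several do, then $c\ge c_e$ nodes of $e$ have larger colors, and these are still outside $I$.

*Maximality.* The set $I$ only grows, so a node that fails its test cannot be added later. ∎

### 2.1 Proposal Technique for Hypergraphs

**Definition 2.3 (Head).** Suppose that every node has an integer *level*, and fix $c\ge1$. The *head* of a hyperedge $e$ is the set of nodes $v\in e$ such that fewer than $c$ nodes of $e$ have a higher level than $v$.

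**Lemma 2.4.** *In at most $\Delta$ rounds, one can compute levels $\ell:V\to\{0,\dots,\Delta\}$ such that every head has at most $c\Delta$ nodes.*

**Algorithm:** Let $V_0=V$. In phase $i=1,\dots,\Delta$, every hyperedge $e$ proposes $c$ nodes of $e\cap V_{i-1}$ that it has not proposed before. If there are fewer than $c$ such nodes, it proposes all of them. Let $V_i$ be the set of nodes proposed in phase $i$. The level of $v$ is the largest $i$ with $v\in V_i$.

*Proof.* Each phase takes one round, and $V_0\supseteq V_1\supseteq\dots\supseteq V_\Delta$. A hyperedge $e$ proposes at most $c\Delta$ nodes in total. It therefore suffices to show that $e$ has proposed every node of its head. Let $i$ be the lowest level in the head, so that the head equals $e\cap V_i$.

*Case $i<\Delta$.* We have $|e\cap V_{i+1}|<c$, so $e$ proposed fewer than $c$ nodes in phase $i+1$. Hence it left no node of $e\cap V_i$ unproposed.

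*Case $i=\Delta$.* A node of $V_\Delta$ was proposed in all $\Delta$ phases, and never twice by the same hyperedge. It lies in at most $\Delta$ hyperedges, so each of them has proposed it. ∎

### 2.2 From Levels to Maximal Independent Sets

We color the heads greedily. The next lemma lets many nodes make their greedy choice at once. It combines the polynomial techniques of [BEG18] and [Bar16], and we include a proof of the form we need.

We use Linial's algorithm [Lin92]. It turns a proper $C$-coloring of a graph of maximum degree $s$ into a proper $O(s^2)$-coloring in $O(\log^* C)$ rounds, and nodes only broadcast their current colors.

**Lemma 2.5.** *Let $q$ be a prime, and let $G$ be a subgraph of the underlying graph with maximum degree at most $s\le q^4$. In $O(s/q+q+\log^* n)$ rounds, all nodes can be given colors from $\mathbb F_q^2$ in a sequence of steps such that:*

1. *neighbors in $G$ that are colored in the same step get different colors;*
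2. *every node avoids a set of at most $q^2/2$ forbidden colors, which may depend on the colors chosen in its hyperedges in earlier steps.*

**Algorithm:** Color $G$ with Linial's algorithm. There is an absolute constant $\kappa$ such that each of the $O(q^8)$ colors can be given its own nonzero polynomial of degree at most $\kappa$, with constant term zero and coefficients in $\{0,\dots,q-1\}$. Let $P_v$ be the polynomial of $v$. Put $d=\lfloor(q-1)/(2\kappa)\rfloor$, and let $g$ be the smallest prime larger than $q+4\kappa^2s/q$.

First, every node chooses its step. In round $x=0,\dots,g-1$, each unsettled node $v$ holds the value $P_v(x)\bmod g$. If at most $d$ neighbors hold the same value, then $v$ *records* these neighbors and settles. It holds this value from then on.

Then the steps $0,\dots,g-1$ are processed in order, and each node acts in the step given by its value. The $q$ curves $\{(x,P_v(x)+y):x\in\mathbb F_q\}$, for $y\in\mathbb F_q$, partition $\mathbb F_q^2$. Node $v$ announces a curve with at most $q/2$ forbidden points. It then takes a point on this curve that is not forbidden and lies on no curve announced in this step by a recorded neighbor.

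*Proof.* *Every node settles.* While $v$ is unsettled, a neighbor $u$ holds the same value in at most $\kappa$ rounds before $u$ settles, because $P_u\ne P_v$. It does so in at most $\kappa$ further rounds, because $P_v$ is not constant. Since $d+1\ge q/(2\kappa)$, node $v$ fails in at most $2\kappa s/(d+1)<g$ rounds.

*Every node finds a color.* The curves of two neighbors share at most $\kappa$ points. So at most $q/2+\kappa d<q$ points of the curve of $v$ are excluded.

*Property 1.* Let $u$ and $v$ be neighbors with the same step, where $v$ settled no earlier than $u$. Then $v$ recorded $u$, and so it avoids the curve of $u$. ∎

**Lemma 2.6.** *For every prime $q\ge\sqrt{2c\Delta}$, a $c$-unique-maximum coloring with $(\Delta+1)q^2$ colors can be computed in $O(\Delta+c\Delta^2/q+q+\log^* n)$ rounds.*

**Algorithm:** Compute the levels of Lemma 2.4. Let $G$ join two nodes if they lie in a common head. Use Lemma 2.5 on $G$ to choose $\psi(v)\in\mathbb F_q^2$, and give $v$ the color $(\ell(v),\psi(v))$. Colors are ordered lexicographically, using any fixed order on $\mathbb F_q^2$.

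For each head containing $v$, take the $c$ largest distinct colors already present in that head, or all of them if there are fewer. Their second components are forbidden for $v$.

*Proof.* The degree of $G$ is at most $c\Delta^2\le q^4$, and at most $c\Delta\le q^2/2$ values are forbidden. So Lemma 2.5 applies.

Let $u,v\in e$ have the same color. They have the same level, so both or neither lie in the head of $e$. If neither does, then $c$ nodes of $e$ have a higher level.

Otherwise, $u$ and $v$ are adjacent in $G$ and were colored in different steps, say $u$ first. The value $\psi(u)$ was not forbidden for $v$, so the head already contained $c$ larger colors. ∎

*Proof of Theorem 1.1.* Apply Lemma 2.6 with $q=\Theta(\sqrt{c\Delta})$. This gives $O(c\Delta^2)$ colors within $O(c\Delta^2+\log^* n)$ rounds. Then apply Lemma 2.2. ∎

*Proof of Theorem 1.4.* Apply Lemma 2.6 with $c=1$ and $q=\Theta(\Delta)$. ∎

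*Proof of Theorem 1.3.* Let $q$ be the smallest prime with $q^2\ge2\Delta$ and $q^3\ge\Delta r$. Apply Lemma 2.5 to the whole underlying graph. For each node, forbid the largest color already present in each of its hyperedges.

If two nodes of a hyperedge get the same color, they were colored in different steps, and the later one saw a larger color there. So the coloring is unique-maximum. Together with Lemma 2.2, the runtime is $O(\Delta r/q+q^2+\log^* n)$, as claimed. Optimality follows from the lower bounds for graphs. ∎

Theorem 1.1 also gives a distributed version of the $\Delta+1$ bound of Pach and Tardos [PT09] for conflict-free colorings. Complete graphs show that this number of colors is best possible.

**Corollary 2.7.** *A unique-maximum coloring with $\Delta+1$ colors can be computed in $O(\Delta^3+\Delta\log^* n)$ rounds, for any rank.*

*Proof.* Let $W_0=V$. For $i<\Delta$, obtain $W_{i+1}$ from $W_i$ by removing an MIS of the hypergraph on $W_i$ whose hyperedges are the sets $e\cap W_i$ of size at least two. Color $v$ with the largest $i$ such that $v\in W_i$.

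By independence, a hyperedge with two nodes in $W_i$ meets $W_{i+1}$. By maximality, every $v\in W_{i+1}$ lies in a hyperedge $e$ with $|e\cap W_i|\ge2$ and $e\cap W_{i+1}=\{v\}$. These hyperedges are distinct for distinct $i$. So a node of $W_\Delta$ is the only node of $W_\Delta$ in each of its hyperedges. ∎

## 3 Maximal Independent Sets with a Subquadratic Dependence on the Degree

The algorithm of Theorem 1.1 spends $\Theta(\Delta)$ colors on each of $\Delta+1$ levels. We now replace the levels by $O(\Delta\log^3\Delta)$ phases with $O(\sqrt\Delta)$ colors each.

To see the idea, suppose that every node picks a random *block* and a random *shade*, each from $\Theta(\sqrt\Delta)$ values. Three given nodes share a block with probability $O(1/\Delta)$. Two given nodes share both block and shade with probability $O(1/\Delta)$. These two facts are all the algorithm needs. Section 3.1 reproduces them deterministically, on average over the phases.

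### 3.1 Online Hashing of Teams

We begin with a standard multiplicative weights argument [LW94].

**Lemma 3.1.** *Let $0<\delta,p\le1$. A node has at most $N$ tasks and repeatedly chooses from a finite set of options. Before each choice, it learns which tasks are pending and which options hurt them. Each pending task is hurt by at most a fraction $p$ of the options. Then the node can ensure that a task that is pending $m$ times is hurt at most $(1+\delta)pm+2\ln N/\delta$ times.*

*Proof.* Give weight $(1+\delta)^h(1+\delta p)^{-m}$ to a task that has so far been pending $m$ times and hurt $h$ times. Tasks that have not yet appeared have weight one.

A uniformly random option does not increase the expected weight of any task. So if the node always takes an option that minimizes the total weight, this total stays at most $N$. Hence $h\ln(1+\delta)\le\delta pm+\ln N$ for every task. The claim follows from $\ln(1+\delta)\ge\delta/(1+\delta)$. ∎

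A *team* is a set of two or three nodes of a common hyperedge that exists during some phases. The teams of a phase become known at its start, and they may depend on everything that happened before.

**Lemma 3.2.** *Suppose that every node belongs to at most $M\ge2$ teams in total, and that a proper $C$-coloring of the underlying graph is given. Using $O(L^3\log^2M+\log^* C)$ rounds per phase, one can give every node an $L$-bit string in every phase such that the following holds for all $i\le L$. If a team of $z$ nodes exists in $m$ phases, then its members agree on the first $i$ bits in at most*
$$2m\cdot2^{-(z-1)i}+O(L\log M)$$
*of these phases.*

As in local rounding [GK21], we fix the bits one at a time and schedule each bit by a defective coloring [Kuh09]. Local rounding controls a sum over the whole network. By carrying weights from phase to phase, we get a guarantee for each individual team.

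**Algorithm:** Let $\delta=1/(54L)$. At the start of a phase, use Linial's algorithm to compute an $O(M^2)$-coloring in which current teammates get different colors. The binary digits of the color of $v$ are the coefficients of a polynomial $P_v$ of degree at most $k=O(\log M)$. We evaluate it in $\mathbb F_q$, where $q$ is the smallest prime with $q\ge k/\delta$.

For $i=1,\dots,L$, call a current team *open* if its members agree on the first $i-1$ bits. Bit $i$ is chosen in two steps.

- **(a)** Every node $v$ chooses some $x\in\mathbb F_q$ and takes the *slot* $(x,P_v(x))$. It has a task for each of its teams and each other member $u$ of that team. The task is pending if the team is open, and it is hurt if $P_u(x)=P_v(x)$. An open team is *crowded* if two of its members take the same slot.
- **(b)** The nodes choose their bits in the order of their slots. A node $v$ has a task for each of its teams and each position $j\in\{2,3\}$. The task is pending if the team is open and not crowded, $v$ is its $j$-th member in slot order, and all earlier members chose the same bit. It is hurt if $v$ also chooses that bit.

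All choices follow Lemma 3.1. Each node keeps a separate instance of that lemma for each $i$ and each of the two steps. These instances continue across the phases.

*Proof.* The runtime per phase is $O(Lq^2+\log^* C)$, where $q=O(L\log M)$.

Every instance has at most $2M$ tasks. The polynomials of two teammates agree on at most $k\le\delta q$ points, so Lemma 3.1 applies with $p=\delta$ in step (a). It applies with $p=1/2$ in step (b). Put $\rho=2\ln(2M)/\delta$.

Fix a team. Let $m_i$ be the number of phases in which it exists and its members agree on the first $i$ bits, so $m_0=m$. For bit $i$, the team is open in $m_{i-1}$ phases.

*Crowded phases.* If two members take the same slot, their tasks for each other are hurt. There are at most three pairs, so the team is crowded at most $6\delta m_{i-1}+3\rho$ times.

*Other phases.* Sum the guarantee of Lemma 3.1 over the members' tasks for position 2. This shows that the first two members choose the same bit at most $m'=\frac{1+\delta}2m_{i-1}+3\rho$ times. If $z=3$, a task for position 3 is pending only in those phases. So all three members agree at most $\frac{1+\delta}2m'+3\rho$ times.

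For both values of $z$, adding the two bounds gives
$$m_i\le2^{-(z-1)}(1+27\delta)\,m_{i-1}+9\rho.$$
The factor in front of $m_{i-1}$ is at most $3/4$, and $(1+27\delta)^L\le e^{1/2}<2$. Therefore $m_i\le2m\cdot2^{-(z-1)i}+36\rho$. ∎

### 3.2 From Teams to Unique-Maximum Colorings

The rule of never proposing a node twice is now replaced by the rule of choosing the least used nodes. The bound in the next lemma does not depend on the sizes of the sets, which is why no factor $\log r$ appears.

**Lemma 3.3.** *Let $T\ge2$, and let $A_1\supsetneq A_2\supsetneq\cdots$ be a sequence of at most $T$ finite sets. In step $i$, up to three nodes of $A_i$ are charged, and they are chosen among those with the fewest previous charges. Then every node is charged $O(\log T)$ times.*

*Proof.* Let $J$ be the largest number of charges of a node, and assume $J\ge4$. For $j\le J$, let $t_j$ be the first step in which some node receives its $j$-th charge, and put $a_j=|A_{t_j}|$.

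Before step $t_{j+1}$, all but at most two nodes of $A_{t_{j+1}}$ have at least $j$ charges. They received their $j$-th charges in the steps $t_j,\dots,t_{j+1}-1$. Hence
$$a_j-a_{j+1}\ \ge\ t_{j+1}-t_j\ \ge\ (a_{j+1}-2)/3.$$
This gives $a_j-2\ge\frac43(a_{j+1}-2)$, and also $a_2-2\le3T$. The $a_j$ are positive and strictly decreasing, so $a_{J-2}\ge3$. Thus $(4/3)^{J-4}\le3T$. ∎

**Lemma 3.4.** *A unique-maximum coloring with $O(\Delta^{3/2}\log^3\Delta)$ colors can be computed in $O(\Delta\log^3\Delta\cdot(\sqrt\Delta+\log^* r)+\log^* n)$ rounds.*

**Algorithm:** First color the underlying graph with $O(\Delta^2r^2)$ colors by Linial's algorithm. Let $L$ be the even integer with $8\Delta\le2^L<32\Delta$. Let $T=\lceil K\Delta\log_2^3\Delta\rceil$ for a sufficiently large constant $K$. All nodes start *active*. Each of $T$ phases has four steps.

1. Every hyperedge with at least two active nodes maintains a team. The team consists of three active nodes, or of two if only two are left. The hyperedge keeps its team until a member becomes inactive. It forms a new team from the active nodes that have been in the fewest of its teams.
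2. The active nodes compute strings by Lemma 3.2. The first $L/2$ bits are the *block* and the remaining bits are the *shade*. A team of three is *bad* if all its members have the same block. A team of two is *bad* if both members have the same string. All members of bad teams *rest* during this phase.
3. The blocks are processed in increasing order. A hyperedge whose active nodes lie in several blocks acts when the last of these blocks is reached. If all its active nodes in earlier blocks were selected, it *vetoes* one of its active nodes in the last block, namely one that it has vetoed least often. Every active node of the current block that neither rests nor is vetoed is *selected*.
4. Each selected node takes the color (phase number, shade) and becomes inactive.

Colors are ordered lexicographically. Teams formed by different hyperedges, or at different times, count as different teams.

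*Proof.* *Few teams and few vetoes.* Fix a hyperedge $e$. Its sets of active nodes at the times when it forms teams are strictly decreasing. By Lemma 3.3, every node is in at most $\lambda=O(\log T)$ teams of $e$.

Now consider the active nodes of $e$ at the end of each phase in which $e$ vetoes. These sets are also strictly decreasing, because a node of an earlier block is selected in every such phase. The nodes that remain active all lie in the last block, and they include the vetoed node. So that node was among the least vetoed of them. By Lemma 3.3 again, $e$ vetoes every node at most $\lambda$ times.

*Every node is selected.* A node $v$ is in at most $M=\Delta\lambda$ teams, and their lifetimes sum to at most $\Delta T$. By Lemma 3.2, a team of either size that exists in $m$ phases is bad at most $2m/2^L+O(L\log M)$ times. So the number of phases in which $v$ rests or is vetoed is at most
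$$\frac{2\Delta T}{2^L}+O(ML\log M)+\Delta\lambda\ \le\ \frac T4+O\big(\Delta\log T\cdot\log\Delta\cdot\log(\Delta\log T)\big).$$
For large $K$, this is less than $T$.

*Maxima are unique.* Consider the phase in which the last active nodes of a hyperedge $e$ are selected. If there is only one such node, its color is the unique maximum.

Otherwise, these nodes lie in a single block, since $e$ would have vetoed one of them if not. None of them rests, so the team of $e$ is not bad. Hence $e$ has exactly two active nodes, and their shades differ.

*Runtime.* A phase takes $O(2^{L/2}+\log^5\Delta+\log^*(\Delta r))=O(\sqrt\Delta+\log^* r)$ rounds. The number of colors is $T\cdot2^{L/2}$. ∎

*Proof of Theorem 1.2.* Combine Lemmas 3.4 and 2.2. ∎

## 4 Lower Bounds for Hypergraphs and Bounded Diversity Graphs

In the proposal technique, a surviving node is only guaranteed to deal with one more of its hyperedges in each round. We show that no algorithm can guarantee more. The proof uses round elimination [Lin92, Bra19]. Its inputs are taken from a fixed host of high girth, as in lower bounds for the supported model [BBBO24].

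Fix $\Delta,Q\ge2$ and put $R=2\Delta(Q+\Delta)^\Delta$. Erdős and Sachs [ES63] showed that there are $R$-regular graphs of girth at least $g$ on $R^{O(g)}$ vertices. Take the bipartite double cover of such a graph for $g=4(\Delta+Q)+3$. Split every left vertex into $R/\Delta$ vertices of degree $\Delta$. Neither operation decreases the girth.

The result is the incidence graph of a $\Delta$-regular, $R$-uniform hypergraph on $n\le2^{\mathrm{poly}(\Delta+Q)}$ nodes, which we call the *host*. We fix IDs on its node set $V$. Let $B(v,j)$ be the ball of radius $j$ around $v$ in its underlying graph.

Every $U\subseteq V$ defines an input on the node set $V$. Its hyperedges are the sets $e\cap U$ of size at least two, so the nodes outside $U$ are isolated. After $T$ rounds, the output of a node $v\in U$ depends only on $v$ and $U\cap B(v,T+1)$.

### 4.1 Eliminating One Round

**Definition 4.1 (Rule).** A *$(j,t,b,k)$-rule* assigns an output to every $U\subseteq V$ and $v\in U$, depending only on $v$ and $U\cap B(v,j)$. The output consists of a color $\varphi_U(v)$ from an ordered set of $k$ colors, together with one of the following:

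- a *pointer* to a host hyperedge containing $v$, or
- a set of at most $t$ host hyperedges that $v$ *ignores*.

A node $v$ *competes* in $e\ni v$ if it has no pointer and does not ignore $e$. For every $U$ and every host hyperedge $e$, we require:

1. if $v$ points to $e$, then some node of $e\cap U$ has a larger color than $v$;
2. at most $b$ of the nodes with the largest color in $e\cap U$ compete in $e$.

**Lemma 4.2.** *If there is a $(j,t,b,k)$-rule with $1\le j\le\Delta$, then there is a $(j-1,\,t+1,\,bk,\,k+1)$-rule.*

*Proof.* For a host hyperedge $e$, put $B(e)=\bigcup_{u\in e}B(u,j-1)$. For $v\in e$, we have $B(v,j-1)\subseteq B(e)\subseteq B(v,j)$. The girth gives two facts.

- **(G1)** For fixed $e$, the sets $B(v,j)\setminus B(e)$ with $v\in e$ are pairwise disjoint.
- **(G2)** For fixed $v$, the sets $B(e)\setminus B(v,j-1)$ with $e\ni v$ are pairwise disjoint.

An *$e$-variant* of $U$ is a set that agrees with $U$ on $B(e)$. A *$v$-variant* is a set that agrees with $U$ on $B(v,j-1)$. Suppose that we choose an $e$-variant separately for each node of $e\cap U$. By (G1), a single $e$-variant then gives all these nodes their chosen outputs at once.

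*What a hyperedge knows.* For each $v\in e\cap U$, take its smallest color over all $e$-variants of $U$. Let the *threshold* $\theta_U(e)$ be the largest of these minima, and call the nodes that attain it *anchors* of $e$. Call $v$ *exceptional* for $e$ if, in some $e$-variant, it competes in $e$ with a color of at least $\theta_U(e)$. These notions depend only on $U\cap B(e)$. We need two properties.

**(A)** At most $bk$ nodes are exceptional for $e$. Otherwise, $b+1$ of them have witnessing variants with the same color $\gamma\ge\theta_U(e)$. Combine these with variants that minimize the colors of all other nodes of $e\cap U$. The largest color is then $\gamma$, which violates requirement 2.

**(B)** If $v$ points to $e$ in an $e$-variant, then its color there is less than $\theta_U(e)$. To see this, keep the output of $v$ and minimize the colors of all other nodes of $e\cap U$. These colors are at most $\theta_U(e)$, and by requirement 1 one of them exceeds the color of $v$.

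*The new rule.* Let $\varphi'_U(v)$ be the largest threshold $\theta_{U'}(e)$ over all $v$-variants $U'$ and all hyperedges $e$ of which $v$ is an anchor in $U'$. If there is no such pair, use a new color below all others.

If some $e\ni v$ has $\theta_{U'}(e)>\varphi'_U(v)$ in every $v$-variant $U'$, then $v$ points to the first such $e$ in a fixed order. Otherwise, $v$ ignores those $e\ni v$ for which there is a $v$-variant $U'$ in which $\theta_{U'}(e)\le\varphi'_U(v)$ and $v$ is not exceptional for $e$. This output depends only on $v$ and $U\cap B(v,j-1)$.

*The requirements hold.* An anchor of $e$ in $U$ has a new color of at least $\theta_U(e)$. This proves requirement 1. It also shows that a node with the largest new color in $e\cap U$ has a color of at least $\theta_U(e)$. Such a node can compete in $e$ under the new rule only if it is exceptional for $e$ in $U$. So (A) proves requirement 2.

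*At most $t+1$ hyperedges are ignored.* Suppose that $v$ has no pointer under the new rule, and put $\gamma=\varphi'_U(v)$. Every $e\ni v$ then has a $v$-variant $U_e$ with $\theta_{U_e}(e)\le\gamma$. If $v$ ignores $e$, choose $U_e$ so that $v$ is also not exceptional for $e$.

In particular, $\gamma$ is not the new lowest color. So in some $v$-variant, $v$ is an anchor of some hyperedge $e_0$ with threshold $\gamma$. Replace $U_{e_0}$ by this variant.

By (G2), there is a set $W$ that is an $e$-variant of $U_e$ for every $e\ni v$. Since $v$ is an anchor of $e_0$, we have
$$\varphi_W(v)\ge\gamma\ge\theta_{U_e}(e)\qquad\text{for all }e\ni v.$$
By (B), the old rule gives $v$ no pointer on $W$.

Now let $e\ne e_0$ be ignored under the new rule. As $v$ is not exceptional for $e$ in $U_e$, it does not compete in $e$ under the old rule on $W$. So it ignores $e$ there. This can hold for at most $t$ hyperedges. ∎

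**Lemma 4.3.** *There is no $(\Delta-1,0,1,Q)$-rule.*

*Proof.* Otherwise, $\Delta-1$ applications of Lemma 4.2 give a $(0,\Delta-1,b,k)$-rule with $b\le(Q+\Delta)^{\Delta-1}$ and $k\le Q+\Delta$. In this rule, the output of a node does not depend on $U$.

Taking $U=\{v\}$ shows that no node $v$ has a pointer. So every node competes in at least one of its $\Delta$ hyperedges. The host has $n\Delta/R$ hyperedges, so in one of them at least $R/\Delta$ nodes compete. At least $R/(\Delta k)>b$ of these nodes have the same color. Taking them as $U$ violates requirement 2. ∎

### 4.2 From Algorithms to Rules

*Proof of Theorem 1.5.* *Unique-maximum colorings.* A $T$-round algorithm is a $(T+1,0,1,Q)$-rule without pointers. By Lemma 4.3, $T+1\ge\Delta$.

*Ruling sets.* Put $\beta=Q-1$. Suppose that an algorithm takes $T\le\Delta-3$ rounds, and let $j=T+1$. Run it on the underlying graph of the input defined by $U$. The clique cover consists of the hyperedges, together with a singleton for each isolated node.

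Let $S(U)$ be the set of nodes of $U$ that the algorithm selects. For $v\in U$, let $d_U(v)\le\beta$ be the largest distance from $v$ to $S(U')$ in the graph defined by $U'$. The maximum is over all $U'$ that agree with $U$ on $B(v,j)$. Note that $d_U(v)=0$ exactly if $v\in S(U)$.

We claim that a node $v$ with $d=d_U(v)\ge1$ has a neighbor $u\in U$ with $d_U(u)<d$. Suppose not. Then every neighbor $u\in U$ has a set $U_u$ that agrees with $U$ on $B(u,j)$ and in which $u$ has distance at least $d$ from $S(U_u)$.

By the girth, the nodes of $B(v,\beta+j)$ and their hyperedges form a tree in the incidence graph. Let the *branch* of $u$ consist of the nodes of this ball whose shortest path to $v$ contains $u$. Define $W$ to agree with $U_u$ on the branch of each neighbor $u\in U$, and with $U$ everywhere else.

The set $W$ agrees with $U$ on $B(v,j)$. So $v\notin S(W)$, and some $w\in S(W)$ is joined to $v$ by a shortest path in $W$ of length at most $d$. Apart from $v$, this path lies in the branch of one neighbor $u$, and hence in $U_u$.

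The part of $B(w,j)$ outside this branch lies in $B(u,j)\cap B(v,j)$, where $W$, $U$ and $U_u$ all agree. Therefore $W$ and $U_u$ agree on $B(w,j)$, and $w\in S(U_u)$. But $w$ has distance at most $d-1$ from $u$ in $U_u$. This contradiction proves the claim.

Now give each $v\in U$ the color $-d_U(v)$. A selected node ignores nothing. Every other node points to a hyperedge containing a neighbor of larger color, which it can find from $U\cap B(v,j+1)$. Only selected nodes compete, and each hyperedge contains at most one of them. This is a $(j+1,0,1,Q)$-rule with $j+1\le\Delta-1$, contradicting Lemma 4.3. ∎
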